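# Learning from one graph is all or nothing: the transductive learning curve of wide graph convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many vertices of a single graph must be labelled to learn a graph convolutional network of fixed depth, unlimited width and bounded spectral norms. The graph has $k$ vertices and degrees of order $D$, and the node features are noisy vectors in $\mathbb R^d$. Up to logarithmic factors, there is a sharp threshold at accuracy $D^{-1/2}$. On latent-position random graphs, any coarser accuracy $\varepsilon$ is reached with a number of labels polynomial in $1/\varepsilon$. Any finer accuracy requires the labels of half of the graph, whatever the algorithm. The reason is that, on any such graph with no two nearly equal neighbourhoods, *every* function of amplitude $D^{-1/2}$ is a ReLU network with unit spectral norms. We also determine the best generalization bound valid for all Lipschitz activations. With $N\le k$ labels it is $N^{-1/d}+D^{-1/2}$ on Erdős–Rényi graphs, on block models, and on all regular graphs of at least polylogarithmic degree with i.i.d. features.

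## 1 Introduction

Graph convolutional networks (GCNs) [2] are often trained transductively. The learner sees one graph, all of its node features and a few labels, and must predict the remaining labels. Labels are expensive and both the graph and the network are large. One therefore wants a guarantee that depends on the norms of the weights and the geometry of the graph, and not on the size of either.

Detering, Galimberti, Kratsios, Livieri and Neuman [1] posed this problem for GCNs with arbitrary widths, an arbitrary $1$-Lipschitz activation and bounded spectral norms. They proposed to solve it by embedding a snowflake of the shortest-path metric in low dimension. For an Erdős–Rényi graph they state a generalization gap of order $\log N/\sqrt N$.

We determine the true learning curve of this class. It stalls at height $D^{-1/2}$ and stays there until a constant fraction of the graph is labelled.

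### 1.1 Contributions

We first describe the functions that a wide GCN computes on one graph. At scales above $D^{-1/2}$, a vertex sees only its own feature and its coarse position in the graph (Theorem 3.1). At scales below $D^{-1/2}$, the network is a lookup table (Theorem 3.2). From this we derive matching bounds on the generalization gap (Theorem 3.3) and a threshold for the label complexity (Corollary 3.1). In particular, the Erdős–Rényi guarantee stated in [1] does not hold (Remark 3.1).

### 1.2 Main results

**Informal theorem.** *Let the degrees be of order $D\ge\operatorname{polylog}k$. Let the features be a bounded signal plus Gaussian noise in $\mathbb R^d$, $d\ge2$. The following hold with high probability, up to powers of $\log k$.*

1. *If no two vertices have nearly the same neighbourhood, every function bounded by $D^{-1/2}$ is computed exactly by a ReLU GCN with three hidden layers and unit spectral norms.*
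2. *On a random graph with latent dimension $q$, accuracy $\varepsilon\gg D^{-1/2}$ costs at most $\varepsilon^{-(d+q)}$ labels. Accuracy $\varepsilon\ll D^{-1/2}$ costs more than $k/2$ labels, even if they are chosen adaptively.*
3. *On Erdős–Rényi graphs, block models, and all regular graphs with i.i.d. features, the worst generalization gap over $1$-Lipschitz activations is $N^{-1/d}+D^{-1/2}$ for every $N\le k$.*

By the third statement, a ring lattice and an expander of the same size and degree have the same learning curve. Diameter and doubling constant play no role.

**An embedding computed by the network.** A low-dimensional embedding is central here, as in [1], but it yields a lower bound. Averaging a mean-zero function of the features over a neighbourhood leaves a fluctuation of size $D^{-1/2}$. With $\log^2k$ such functions, one convolution sends distinct neighbourhoods to well-separated directions, much as a Johnson–Lindenstrauss map would [3]. A wide ReLU layer then makes these directions orthogonal at a polylogarithmic cost.

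### 1.3 Related works and frameworks

**Generalization of graph networks.** The norm-based bounds of [4, 5, 6] involve the width or norms stronger than the spectral norm. The graphon-signal bounds of [7] are width-free, but decay very slowly and concern graph-level tasks. Recent work on a single graph includes nonparametric regression rates [8], transport bounds [9] and inductive node-level generalization [10]. We are not aware of an earlier matching lower bound for the class of [1].

**Large random graphs.** A fixed GCN converges to a continuum limit with an error governed by $D^{-1/2}$ [11]; see also [12]. The same scale governs linear separability after one convolution in a block model [13]. Theorem 3.1 uses this mean-field idea. What it adds is uniformity over all networks of all widths, in the supremum norm outside few vertices.

**Lower bounds and memorization.** Vardi, Shamir and Srebro [14] showed that spectral norms do not control wide ReLU networks when the input dimension is large, and our last hidden layer uses their mechanism. See [15] for related bounds. Here the input dimension can be two, and the graph supplies the missing dimensions. Random node features are known to make graph networks universal when the weights are unconstrained [16]. Theorem 3.2 finds the amplitude at which this holds under a norm constraint. We also borrow the arc-cosine kernel [17], the tensor-power method for its smallest eigenvalue [18], and random Fourier features [19].

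### 1.4 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 presents the technical tools, from which Sections 5–7 derive the theorems. The appendices contain the remaining proofs.

## 2 Preliminaries

Fix integers $d\ge2$ and $L\ge4$, and reals $\kappa\ge1$, $M\ge0$ and $\gamma\in(0,1]$. Constants $C,c>0$ may change from line to line. They depend only on these parameters and on the model constants of Section 3. We write $\Lambda=\log k$ and always take $k$ large.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\Lambda^2}$. An intersection of $k^C$ such events also holds w.o.p.

**Graphs.** Let $G$ be a simple graph on $V=[k]$, with neighbourhoods $\Gamma(v)$. We assume throughout that

$$D\le\deg(v)\le\kappa D\quad(v\in V),\qquad D\ge\Lambda^{C_0}.$$

Here $C_0$ is a sufficiently large constant on which the other constants do not depend.

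Let $P=D_G^{-1/2}A_GD_G^{-1/2}$, where $A_G$ and $D_G$ are the adjacency and degree matrices, and let $\Delta=I-P$. Then $\|P\|_{\rm op}\le1$, the diagonal of $P$ is zero, and $1/(\kappa D)\le P_{vw}\le1/D$ on edges. Each row of $P$ has $\ell^1$-norm at most $\sqrt\kappa$ and $\ell^2$-norm at most $D^{-1/2}$. Hence, for $j\le L$, the matrix $B_j=I-\Delta^j=P(I+\dots+\Delta^{j-1})$ satisfies

$$\sum_w|(B_j)_{vw}|\le C,\qquad\sum_w(B_j)_{vw}^2\le C/D.\tag{2.1}$$

Distinct vertices $u,v$ are *twins* if $\#(\Gamma(u)\triangle\Gamma(v))<D/2$. Twins share more than $D/2$ neighbours. Counting walks of length two shows that a vertex has at most $2\kappa^2D$ twins.

**Features.** The features are $x_v=\mu_v+\xi_v\in\mathbb R^d$. The $\mu_v$ are arbitrary with $\|\mu_v\|\le M$, and the $\xi_v$ are independent standard Gaussian vectors. Write

$$y=\Delta x=\tilde y-g,\qquad\tilde y=\Delta\mu+\xi,\qquad g=P\xi .$$

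The $\tilde y_v$ are independent Gaussian vectors with identity covariance and means bounded by $C$. With overwhelming probability,

$$\max_v\|\xi_v\|_\infty\le\Lambda,\qquad\max_v\|g_v\|\le\Lambda D^{-1/2}.\tag{2.2}$$

**GCNs.** A *signal* is a map from $V$ to a real Hilbert space. Matrices indexed by $V$ act on signals in the usual way. An *activation* is a $1$-Lipschitz function $\sigma$ with $\sigma(0)=0$, applied coordinatewise.

**Definition 2.1.** The class $\mathcal F_\sigma\subset\mathbb R^V$ consists of the functions $f=W_LH_{L-1}$, where

$$H_0=x,\qquad H_l(v)=\sigma\big(W_l(\Delta H_{l-1})(v)\big)\quad(1\le l<L).$$

The widths are arbitrary and $\|W_l\|_{\rm op}\le1$ for all $l$.

This is the class of [1, Definition 2.1] with one-hop convolutions and unit norm bounds. On the event (2.2), all hidden layers and outputs are bounded by $C\Lambda$ at every vertex. We write $\mathcal N(\mathcal F_\sigma,\varepsilon)$ for the covering number in $\ell^\infty(V)$.

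Our lower bounds use the ReLU $t\mapsto t_+$ and the activations

$$\sigma_\tau(t)=\tfrac12|t|+\tfrac\tau2\sin(t/\tau),\qquad\tau>0.$$

## 3 Setup and main results

### 3.1 Transductive learning setup

The graph and features are observed once. Let $\mathbb P$ be a probability measure on $V$ and let $f^\star\in\mathcal F_\sigma$. We receive the values of $f^\star$ at $N$ independent vertices with law $\mathbb P$, whose empirical measure is $\mathbb P^N$. Set

$$\mathcal R(f)=\int|f-f^\star|^\gamma\,d\mathbb P,\qquad\mathcal R^N(f)=\int|f-f^\star|^\gamma\,d\mathbb P^N,$$

$$\operatorname{Gap}_N(\sigma)=\mathbb E\sup_{f\in\mathcal F_\sigma}|\mathcal R(f)-\mathcal R^N(f)|.$$

The expectation is over the sampled vertices only. The case $\gamma=1/2$ is the snowflaked loss of [1]. The introduction describes $\gamma=1$.

### 3.2 Transductive learning results on deterministic graphs

The coarse geometry of the graph enters through the following notion.

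**Definition 3.1.** The pair $(G,\mu)$ is *$(r,\eta)$-equitable* if there are a surjection $\iota:V\to[r]$ and a matrix $\bar P\in\mathbb R^{r\times r}$, with absolute row sums at most $\kappa$, such that:

1. $\|\mu_u-\mu_v\|\le\eta$ whenever $\iota(u)=\iota(v)$;
2. for each $s\in\{\pm1\}^r$, all but at most $2r$ vertices $v$ satisfy $\big|\sum_wP_{vw}s_{\iota(w)}-(\bar Ps)_{\iota(v)}\big|\le\eta$.

The pair has *dimension at most $q$*, with constant $C_1$, if for every $\eta\in[\Lambda D^{-1/2},1]$ it is $(r,\eta)$-equitable for some $r\le C_1\eta^{-q}$.

Every regular graph with constant $\mu$ has dimension $0$: take $r=1$ and $\bar P=1$.

**Theorem 3.1.** *Let $(G,\mu)$ be $(r,\eta)$-equitable, with $D^{-1/2}\le\eta\le1$. The following holds w.o.p. For every activation $\sigma$ and every $f\in\mathcal F_\sigma$, there is a function $h:[r]\times[-\Lambda,\Lambda]^d\to[-C\Lambda,C\Lambda]$, $1$-Lipschitz in its second variable, such that*

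$$|f(v)-h(\iota(v),\xi_v)|\le\Lambda^C\eta\qquad\text{for all but at most }r\eta^{-d}\text{ vertices }v.$$

*Moreover, $\log\mathcal N(\mathcal F_\sigma,\Lambda^C\eta)\le\Lambda^Cr\eta^{-d}$.*

The next theorem shows that this description breaks down completely below the scale $D^{-1/2}$. It assumes no equitability. Call $U\subset V$ a *lookup table of amplitude $a$* if, for every $T\subset U$, some $f\in\mathcal F_\sigma$ satisfies $\|f-a\mathbf 1_T\|_{\ell^\infty(V)}\le a/\Lambda$. The amplitude can always be lowered by scaling $W_L$.

**Theorem 3.2.**

*(i) If $G$ has no twins, then w.o.p.*

$$\mathcal F_{\rm ReLU}\supset\big\{f\in\mathbb R^V:\|f\|_\infty\le\Lambda^{-C}D^{-1/2}\big\}.$$

*(ii) There is $\tau=\tau(k,d)$ such that, for any $G$, with probability at least $1-C\Lambda^{-2}$, the class $\mathcal F_{\sigma_\tau}$ has a lookup table of size at least $k/4$ and amplitude $\Lambda^{-C}(k^{-1/d}+D^{-1/2})$.*

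**Application: the learning curve.** Put $N_*=\min\{N,k\}$ and

$$\mathtt r_s(N)=\big(N_*^{-1/s}+D^{-1/2}\big)^\gamma\,(N_*/N)^{1/2}.$$

**Theorem 3.3.**

*(i) If $(G,\mu)$ has dimension at most $q$, then w.o.p., for all $\sigma$, $\mathbb P$, $f^\star$ and $N$,*

$$\operatorname{Gap}_N(\sigma)\le\Lambda^C\,\mathtt r_{d+q}(N).$$

*(ii) Let $\mathbb P$ be uniform and $f^\star=0$. For any $(G,\mu)$, with probability at least $1-C\Lambda^{-2}$, for all $N$,*

$$\operatorname{Gap}_N(\sigma_\tau)\ge\Lambda^{-C}\,\mathtt r_d(N).$$

*If $G$ has no twins, then also $\operatorname{Gap}_N({\rm ReLU})\ge\Lambda^{-C}D^{-\gamma/2}(N_*/N)^{1/2}$.*

When $q=0$ the bounds match for every $N$. For any $q$, on a graph without twins, ReLU attains the upper bound once $N_*\ge D^{(d+q)/2}$.

*Proofs.* See Sections 5, 6 and 7.

### 3.3 A transductive learning result on random graphs

**Assumption 3.1 (Latent-position graphs).** The vertices have arbitrary positions $\zeta_v\in[0,1]^q$, and $\mu_v$ is a fixed Lipschitz function of $\zeta_v$. Edges appear independently of each other and of $\xi$, with probabilities $p_{uv}=p\,\mathsf w(\zeta_u,\zeta_v)$. Here $\mathsf w$ is a fixed symmetric Lipschitz kernel with values in $[c_1,1]$, $c_1>0$, and $p\le1/2$. We set $D=c_1kp/2$ and $\kappa=4/c_1$, and assume $D\ge\Lambda^{C_0}$.

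Erdős–Rényi graphs and contextual block models are the case in which the positions take boundedly many values. In that case we put $q=0$.

**Corollary 3.1.** *Under Assumption 3.1, w.o.p. the graph satisfies the degree bounds of Section 2, has no twins, and has dimension at most $q$. Thus Theorems 3.1–3.3 apply. In particular, for $\gamma=1$, uniform $\mathbb P$ and targets in $\mathcal F_{\rm ReLU}$, the following hold w.o.p.*

*(i) If $\varepsilon\ge\Lambda^CD^{-1/2}$ and $N\ge\Lambda^C\varepsilon^{-(d+q)}$, any rule that returns a network fitting the labels has expected risk at most $\varepsilon$.*

*(ii) Any algorithm that knows $G$ and $x$ and queries at most $k/2$ labels, possibly adaptively and at random, has expected risk at least $\Lambda^{-C}D^{-1/2}$ for some target.*

*Proof.* See Appendix A.

**Remark 3.1.** Corollary 3.2 of [1], with the constant displayed there, asserts a gap of $O(\log N/\sqrt N)$ for all widths when $p=(C\log k/k)^{1/2}$ and $\gamma=1/2$. Take $d=2$, $L=4$, ReLU, uniform $\mathbb P$, $f^\star=0$ and $N=\lfloor k/2\rfloor$. As features take $\xi_v/\Lambda$ clipped to $[-1,1]^2$. These have bounded i.i.d. entries, and w.o.p. no clipping occurs.

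By Theorem 3.2(i) and homogeneity, for widths large enough in terms of $k$, the class contains $\Lambda^{-C}D^{-1/2}$ times the indicator of the unlabelled vertices. So the gap is at least $\Lambda^{-C}k^{-1/8}$ with probability tending to one, which contradicts that assertion.

One step that fails is the planar embedding in [1, Lemma B.1]. The $1/2$-snowflake of a graph of diameter two embeds in $(\mathbb R^2,\ell^\infty)$ with distortion $2$ only if the graph has at most nine vertices.

**Remark 3.2.** The powers of $\log k$ are not optimized. The term $N^{-1/d}$ is sharp over all activations, and we do not claim that it is sharp for each one. Graphs of bounded degree, or with very uneven degrees, are not covered.

## 4 Main technical tools

### 4.1 Main technical tool for Theorem 3.1

Fix $r$ and $\eta$ as in Theorem 3.1. Let $\|\cdot\|_*$ be the norm on $\mathbb R^V$ with unit ball

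$$\{a+b:\ \|a\|_\infty\le\eta,\ \|b\|_2\le r^{1/2}\eta^{1-d/2}\}.$$

This norm is monotone in the absolute values of the coordinates, and $\|Pa\|_*\le\sqrt\kappa\|a\|_*$. For a signal $H$, let $\|H\|_*$ be the norm of $v\mapsto\|H(v)\|$.

Let $\Omega=[-\Lambda,\Lambda]^d$, and let $\xi_v^\circ$ be $\xi_v$ clipped to $\Omega$. For a Hilbert-valued map $h$ on $[r]\times\Omega$, put

$$h^\xi(v)=h(\iota(v),\xi_v^\circ),\qquad\bar h_i=\mathbb E\,h(i,\xi_1^\circ).$$

**Proposition 4.1.** *With overwhelming probability, every such $h$ that is bounded by $\Lambda^2$ and $1$-Lipschitz in its second variable satisfies*

$$\|Ph^\xi-(\bar P\bar h)\circ\iota\|_*\le\Lambda^C.$$

### 4.2 Main technical tools for Theorem 3.2

Let $\mathcal S_l$ be the set of signals whose Gram matrix is dominated, in the positive semidefinite order, by a limit of Gram matrices of hidden layers $H_l$. Taking square roots of Gram matrices shows that these are exactly the limits of signals $AH_l$ with $A$ a linear contraction. In particular, real-valued signals in $\mathcal S_{L-1}$ are limits of elements of $\mathcal F_\sigma$.

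The first tool turns angular separation into a lookup table.

**Proposition 4.2.** *Let $\sigma$ be ReLU or $\sigma_\tau$, and assume (2.2). Let $H\in\mathcal S_1$, $Z=\Delta H$, $U\subset V$ and $1/k\le a\le a'$. Suppose that*

$$\|Z(u)\|\le a',\qquad\operatorname{dist}(Z(u),\mathbb RZ(v))\ge a\qquad(u\in U,\ v\in V\setminus\{u\}).$$

*Then $U$ is a lookup table of amplitude $c\,a\,(a/a')^{5/2}\Lambda^{-5/4}$.*

The second is the embedding of neighbourhoods.

**Proposition 4.3.** *There are maps $\phi^1,\phi^2:\mathbb R^d\to\mathbb R^J$, $J=\lceil\Lambda^2\rceil$, at least one of which vanishes at any given point, such that $\Lambda^{-C}\phi^i(y)\in\mathcal S_1$ for ReLU. With overwhelming probability, $Z=\Delta\phi^i(y)$ satisfies*

$$\|Z(u)\|\le\Lambda^CD^{-1/2},\qquad\operatorname{dist}(Z(u),\mathbb RZ(v))\ge\Lambda^{-C}D^{-1/2}$$

*for all $u$ with $\phi^i(y_u)=0$ and all $v\ne u$ that are not twins of $u$.*

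The third separates vertices by their own features.

**Proposition 4.4.** *There is $\tau=\tau(k,d)$ such that, for each $\varepsilon\in[1/k,\Lambda^{-2}]$, some map $\Psi$ from $\mathbb R^d$ to a Euclidean space has the following properties.*

*(i) For $\|z\|,\|z'\|\le k$,*

$$\langle\Psi(z),\Psi(z')\rangle=e^{-\|z-z'\|^2/4\varepsilon^2}-e^{-\|z+z'\|^2/4\varepsilon^2}+O(k^{-2}).$$

*(ii) If $H\in\mathcal S_1$ for ReLU, then $\frac\varepsilon5\Psi(y)\oplus\frac1{\sqrt2}H\in\mathcal S_1$ for $\sigma_\tau$.*

*(iii) With overwhelming probability, for all such $\varepsilon$, all $j\le L$ and all $v$,*

$$\|(\Delta^j\Psi(y))(v)-\Psi(y_v)\|\le C\Lambda^{-1/2}.$$

*Proofs.* See Appendix C.

## 5 Proof of Theorem 3.1

Work on the intersection of (2.2) with the event of Proposition 4.1. Choose a vertex $v_i$ in each class. Given a network, define

$$h_0(i,z)=\mu_{v_i}+z,\qquad h_l(i,z)=\sigma\Big(W_l\big(h_{l-1}(i,z)-(\bar P\bar h_{l-1})_i\big)\Big).$$

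By induction, $h_l$ is $1$-Lipschitz in $z$ and bounded by $(1+\kappa)^l(M+\sqrt d\,\Lambda)\le\Lambda^2$.

Put $E_l=H_l-h_l^\xi$. Then $\|E_0\|_*\le1$. Since $\sigma\circ W_l$ is $1$-Lipschitz,

$$\|E_l\|_*\le\|\Delta E_{l-1}\|_*+\|Ph_{l-1}^\xi-(\bar P\bar h_{l-1})\circ\iota\|_*\le(1+\sqrt\kappa)\|E_{l-1}\|_*+\Lambda^C.$$

With $h=W_Lh_{L-1}$, we obtain $f-h^\xi=\Lambda^C(a+b)$, where $\|a\|_\infty\le\eta$ and $\|b\|_2^2\le r\eta^{2-d}$. At most $r\eta^{-d}$ coordinates of $b$ exceed $\eta$ in absolute value. This proves the first assertion.

To determine $f$ within $\Lambda^C\eta$, record three things: the values of $h$ on a grid of mesh $\eta$, the exceptional vertices, and the values of $f$ at those vertices. Round all values to multiples of $\eta$. There are at most $r(C\Lambda/\eta)^d$ entries, each with at most $k^C$ possible values. The entropy bound follows. ∎

## 6 Proof of Theorem 3.2

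**(i)** The class $\mathcal F_{\rm ReLU}$ is symmetric, and it is also convex. To form $\theta f+(1-\theta)f'$, run the two networks in parallel and multiply their first and last weight matrices by $\sqrt\theta$ and $\sqrt{1-\theta}$ respectively. All operator norms remain at most one.

Let $U_1=\{u:\phi^1(y_u)=0\}$ and $U_2=V\setminus U_1$. By Propositions 4.2 and 4.3, both are lookup tables of amplitude $a=\Lambda^{-C}D^{-1/2}$.

Given $s\in\{\pm1\}^V$, split each $U_i$ according to the sign of $s$. Average the four corresponding networks with the appropriate signs. The result $f_s\in\mathcal F_{\rm ReLU}$ satisfies $\|f_s-as/4\|_\infty\le a/\Lambda$, so $s_vf_s(v)\ge a/8$ for every $v$.

Hence $\max_s\langle\lambda,f_s\rangle\ge a\|\lambda\|_1/8$ for every $\lambda\in\mathbb R^V$. By separation, the convex hull of the $f_s$ contains $[-a/8,a/8]^V$.

**(ii)** Let $\varepsilon=\Lambda^{-2}\max\{k^{-1/d},D^{-1/2}\}$, and take $\Psi$ from Proposition 4.4. Define the *rivals* of $u$ to be all other vertices if $k^{-1/d}\ge D^{-1/2}$, and the twins of $u$ otherwise. Call $u$ *good* if $y_u$ has norm at least $\Lambda\varepsilon$, and so do $y_v$ and $y_u\pm y_v$ for every rival $v$.

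Each of these vectors is Gaussian with covariance at least $I$. Indeed, each row of $\Delta$ has norm at least $1$, and the sum or difference of two distinct rows has norm at least $\sqrt2-2D^{-1/2}$. So each condition fails with probability at most $C(\Lambda\varepsilon)^d$.

There are at most $k$ rivals in the first case and $2\kappa^2D$ in the second. Since $d\ge2$, in both cases $u$ is good with probability at least $1-C\Lambda^{-2}$. By Markov's inequality, with probability at least $1-C\Lambda^{-2}$, half of the vertices are good. For one $i\in\{1,2\}$, the set $U$ of good vertices with $\phi^i(y_u)=0$ then has size at least $k/4$.

Let $H=\frac\varepsilon5\Psi(y)\oplus\Lambda^{-C}\phi^i(y)\in\mathcal S_1$ and $Z=\Delta H$. For $u\in U$ we have $\|Z(u)\|\le\Lambda^C\varepsilon$. Let $v\neq u$.

- If $v$ is a rival of $u$, then $\Delta\Psi(y)$ takes values at $u$ and $v$ that are orthonormal up to $O(\Lambda^{-1/2})$, by Proposition 4.4. Hence $\operatorname{dist}(Z(u),\mathbb RZ(v))\ge\varepsilon/10$.
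- Otherwise $\varepsilon=\Lambda^{-2}D^{-1/2}$ and $v$ is not a twin of $u$. Proposition 4.3 bounds this distance below by $\Lambda^{-C}\varepsilon$.

Proposition 4.2 completes the proof. ∎

## 7 Proof of Theorem 3.3

**(i)** Let $s=d+q$, so that $s\ge2\gamma$. Apply Theorem 3.1 at all dyadic scales. For some constant $A$, w.o.p.,

$$1+\log\mathcal N(\mathcal F_\sigma,\varepsilon)\le\Lambda^C\varepsilon^{-s}\qquad(\Lambda^AD^{-1/2}\le\varepsilon\le C\Lambda).$$

Changing $f$ by $\varepsilon$ changes the loss by at most $\varepsilon^\gamma$. Dudley's chaining bound (see [20]) gives, for any $\varepsilon_1\ge0$,

$$\operatorname{Gap}_N(\sigma)\le C\varepsilon_1^\gamma+\frac C{\sqrt N}\sum_{\substack{\varepsilon\text{ dyadic}\\ \varepsilon_1\le\varepsilon\le C\Lambda}}\varepsilon^\gamma\big(1+\log\mathcal N(\mathcal F_\sigma,\varepsilon)\big)^{1/2}.$$

Put $\varepsilon_0=N_*^{-1/s}+\Lambda^AD^{-1/2}$. There are $O(\Lambda)$ terms with $\varepsilon\ge\varepsilon_0$, and each is at most $\Lambda^C\varepsilon_0^{\gamma-s/2}\le\Lambda^C\varepsilon_0^\gamma\sqrt{N_*}$.

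If $N\le k$, take $\varepsilon_1=\varepsilon_0$. If $N>k$, take $\varepsilon_1=0$ and use the volume bound $\log\mathcal N\le k\log(C\Lambda/\varepsilon)$ for $\varepsilon<\varepsilon_0$. These additional terms sum to at most $\Lambda^C\varepsilon_0^\gamma\sqrt k$. Both cases give (i).

**(ii)** Let $U$ be a lookup table of amplitude $a$ and size at least $k/4$. Choose $T=\{v\in U:\mathbb P^N(v)<1/k\}$. The corresponding $f$ satisfies $\big||f|^\gamma-a^\gamma\mathbf 1_T\big|\le(a/\Lambda)^\gamma$.

The variables $1/k-\mathbb P^N(v)$ are centred and identically distributed. Therefore

$$\operatorname{Gap}_N\ge a^\gamma\big(\tfrac18-\Lambda^{-\gamma}\big)\,\mathbb E\|\mathbb P-\mathbb P^N\|_1\ge c\,a^\gamma(N_*/N)^{1/2}.$$

The last step applies $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$ to a centred binomial variable.

With Theorem 3.2, this proves the assertion for ReLU. It also proves the assertion for $\sigma_\tau$, unless

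$$N\le k/\Lambda^3\qquad\text{and}\qquad\varepsilon:=\Lambda^{-3}N^{-1/d}\ge D^{-1/2}.$$

Consider this remaining case. With overwhelming probability, every ball of radius $\rho\in[\Lambda D^{-1/2},1]$ contains at most $Ck\rho^d+C\Lambda^2$ of the points $y_v$. This follows from Chernoff's bound for the independent points $\tilde y_v$ on dyadic grids, together with (2.2). For $\rho=\Lambda\varepsilon$, the count is at most $Ck/(N\Lambda)$.

Take $\Psi$ at scale $\varepsilon$. By Proposition 4.4(i), the Gram matrix of $\Psi(y)$ has absolute row sums, and hence operator norm, at most $Ck/(N\Lambda)$. Let $\Pi$ be the orthogonal projection onto the span of the sampled vectors $\Psi(y_v)$. Its rank is at most $N$, so

$$\frac1k\sum_v\|\Pi\Psi(y_v)\|^2\le\frac C\Lambda .$$

By Lemma B.1(ii), the function $f=b\|\Pi\Delta^{L-2}\Psi(y)\|$, with $b=2^{-L}\varepsilon/5$, is a limit of networks. By Proposition 4.4(iii), $f(v)/b$ is within $C\Lambda^{-1/2}$ of $\|\Pi\Psi(y_v)\|$. Jensen's inequality gives $\mathcal R(f)\le Cb^\gamma\Lambda^{-\gamma/2}$.

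On the other hand, $f\ge b/2$ at every sampled vertex with $\|y_v\|\ge\Lambda\varepsilon$. All but a fraction $C/\Lambda$ of the vertices satisfy this norm condition. Hence $\operatorname{Gap}_N(\sigma_\tau)\ge c\,b^\gamma\ge\Lambda^{-C}\mathtt r_d(N)$. ∎

# Appendix

## A Proofs of secondary results

### Proof of Corollary 3.1

Let $\bar d_v=\sum_{w\in V}p_{vw}\in[c_1kp,kp]$. By Chernoff's bound, for any fixed small $c>0$, w.o.p. all degrees satisfy $|\deg(v)/\bar d_v-1|\le c\Lambda D^{-1/2}$. This gives the degree bounds.

A vertex $w\ne u,v$ lies in $\Gamma(u)\triangle\Gamma(v)$ with probability at least $(p_{uw}+p_{vw})/2\ge c_1p$, independently over $w$. So w.o.p. there are no twins.

It suffices to check equitability for a geometric sequence of scales $\eta\ge\Lambda D^{-1/2}$. Partition the vertices according to a grid of mesh $c\eta$ in latent space. There are $r\le C\eta^{-q}$ nonempty classes, and the first condition of Definition 3.1 holds. Set

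$$P^0_{vw}=\frac{(A_G)_{vw}}{(\bar d_v\bar d_w)^{1/2}},\qquad Q_{vw}=\frac{p_{vw}}{(\bar d_v\bar d_w)^{1/2}},\qquad\bar P_{ij}=\sum_{\iota(w)=j}Q_{v_iw},$$

where $v_i$ represents class $i$. The row sums of $\bar P$ are at most $c_1^{-1/2}\le\kappa$.

For small $c$, the following pairs of rows differ by at most $\eta/5$ in $\ell^1$:

- corresponding rows of $P$ and $P^0$, by the degree estimate;
- corresponding rows of $\mathbb EP^0$ and $Q$, which differ only on the diagonal;
- rows of $Q$ in the same class, since $\mathsf w$ is Lipschitz and bounded below.

Split $P^0-\mathbb EP^0$ into its upper and lower triangular parts. Each part $R$ has independent rows. Fix $s\in\{\pm1\}^r$. By Bernstein's inequality, a given coordinate of $R(s\circ\iota)$ exceeds $\eta/5$ in absolute value with probability at most $e^{-c\Lambda^2}$. More than $r$ coordinates do so with probability at most $(ke^{-c\Lambda^2})^{r+1}$. A union bound over $s$ and the two parts gives the second condition of Definition 3.1.

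Assertion (i) follows from Theorem 3.3(i), because $\mathtt r_s(N)\le N^{-1/s}+D^{-1/2}$ when $\gamma=1$ and $s\ge2$.

For (ii), draw $f^\star$ uniformly from $\{\pm a\}^V$, with $a=\Lambda^{-C}D^{-1/2}$ as in Theorem 3.2(i). Given the answers to the queries, each unqueried value is still a uniform sign times $a$. The expected risk is therefore at least $a/2$. ∎

## B Supporting auxiliary results

### B.1 Wide ReLU layers

**Lemma B.1.** *Let $\sigma$ be ReLU or $\sigma_\tau$. Let $H\in\mathcal S_l$ with $l\le L-2$, let $A$ be a contraction into $\mathbb R^n$, and put $Z=A\Delta H$.*

*(i) If $\omega$ is a random vector with $\mathbb E\,\omega\omega^\top\preceq I$, then the $L^2$-valued signal $\langle\omega,Z\rangle_+$ lies in $\mathcal S_{l+1}$.*

*(ii) The function $2^{-L}\|A\Delta^{L-1-l}H\|$ lies in $\mathcal S_{L-1}$.*

*(iii) For even $m\ge2$, the signal $c\,m^{-5/4}\|Z\|\,(Z/\|Z\|)^{\otimes m}$, taken to be zero where $Z=0$, lies in $\mathcal S_{l+1}$.*

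*Proof.* For ReLU, take independent copies $\omega_1,\dots,\omega_b$ and use the rows $(1-\delta)b^{-1/2}\omega_i^\top A$. By the law of large numbers, this matrix is a contraction for large $b$. The Gram matrix of the output converges to the required one as $b\to\infty$ and then $\delta\to0$. The construction is continuous in $H$, so it applies to limits of hidden layers.

For $\sigma_\tau$, replace each neuron by $b$ copies with weights divided by $\sqrt b$. This preserves the operator norm, and $\sqrt b\,\sigma_\tau(t/\sqrt b)\to t_+$. This proves (i).

Now let $\omega$ be standard Gaussian. Projecting onto linear functions of $\omega$ gives $Z/2\in\mathcal S_{l+1}$. Projecting onto constants gives $\|Z\|/\sqrt{2\pi}\in\mathcal S_{l+1}$. Use the first fact $L-2-l$ times, with the identity in place of $A$, and then the second once. This proves (ii).

The Gram matrix of $\langle\omega,Z\rangle_+$ is $\|Z(u)\|\|Z(v)\|\,\mathsf k(t_{uv})$, where $t_{uv}$ is the cosine of the angle between $Z(u)$ and $Z(v)$ and, by [17],

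$$\mathsf k(t)=\frac t4+\frac1{2\pi}\Big(\sqrt{1-t^2}+t\arcsin t\Big).$$

Since $\mathsf k''(t)=(2\pi)^{-1}(1-t^2)^{-1/2}$, all Taylor coefficients of $\mathsf k$ are nonnegative, and that of $t^m$ is at least $cm^{-5/2}$. Each power contributes a positive semidefinite matrix. Keeping only the $m$-th proves (iii). ∎

### B.2 Test functions with negligible Gaussian means

Write $z\in\mathbb R^2$ in polar coordinates $(\rho,\theta)$, and let $J=\lceil\Lambda^2\rceil$. For $0\le j<J$, let $\Sigma_j$ be the double sector $\theta\in[j/J,(j+1)/J)+\pi\mathbb Z$.

**Lemma B.2.** *There is a positively homogeneous map $\phi:\mathbb R^2\to\mathbb R^J$, with $\phi_j$ vanishing outside $\Sigma_j$, such that the following hold with $K=\Lambda^C$.*

*(i) The map $\phi$ is $K$-Lipschitz, and $\|\nabla^2\phi(z)\|\le K/\|z\|$ for $z\ne0$.*

*(ii) For $\omega$ uniform on the unit circle, $\phi(z)$ is the image of $\langle\omega,z\rangle_+\in L^2$ under a fixed linear map of norm at most $K$.*

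*(iii) Let $Y\sim N(b,I_2)$ with $\|b\|\le(1+\sqrt\kappa)M$. Then $\|\mathbb E\phi(Y)\|+\|\mathbb E\nabla\phi(Y)\|\le1/k$. Each event $Y\in\Sigma_j$ has probability at least $c/J$. Conditionally on it, $\phi_j(Y)$ has variance at least $c$ and third absolute central moment at most $K$.*

*Proof.* Let $\psi$ be the multiple of $\frac{d^J}{ds^J}(s(1-s))^{J+3}$ with $\int_0^1\psi^2=1$, extended by zero outside $[0,1]$. It is $C^2$. Integration by parts shows that it is orthogonal to all polynomials of degree less than $J$. Markov's inequality for polynomials gives $\|\psi\|_{C^2}\le J^C$.

Let $\chi_j$ be the $\pi$-periodic extension of $\theta\mapsto\psi(J\theta-j)$, and put $\phi_j(z)=\rho\,\chi_j(\theta)$. This gives (i).

Since $(1+\partial_\theta^2)|\sin\theta|=2\sum_{n\in\mathbb Z}\delta_{n\pi}$, we have

$$\phi_j(z)=\frac12\int_0^{2\pi}\big(\rho\sin(\theta-\alpha)\big)_+\,(\chi_j+\chi_j'')(\alpha)\,d\alpha.$$

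This gives (ii).

For (iii), define

$$w_i(\theta)=\frac1{2\pi}\int_0^\infty\rho^i\exp\Big(-\frac{\rho^2+\|b\|^2}2+\rho(b_1\cos\theta+b_2\sin\theta)\Big)\,d\rho .$$

Then $\mathbb E\phi_j(Y)=\int\chi_jw_2$ and $\mathbb E\nabla\phi_j(Y)=\int\chi_j\nabla_bw_2$. Both $w_2$ and $\nabla_bw_2$ are holomorphic and bounded by $C$ on the strip $|\operatorname{Im}\theta|\le1$. On an interval of length $1/J$, they are therefore within $CJ^{-J}$ of polynomials of degree less than $J$. This bounds the means.

For real $\theta$, the angular density $w_1$ and the function $w_3$ lie in $[c,C]$. So the probability of $\Sigma_j$ and the second moment $\mathbb E\phi_j(Y)^2=\int\chi_j^2w_3$ are both of order $1/J$. The conditional mean is $O(J/k)$, which gives the variance bound. The third moment bound follows from $\|\chi_j\|_\infty\le J^C$. ∎

### B.3 From scalars to Hilbert space

**Lemma B.3.** *Let $T\in\mathbb R^{V\times n}$ satisfy $\|Ts\|_*\le A$ for all $s\in\{\pm1\}^n$. If $h_1,\dots,h_n$ lie in the unit ball of a Hilbert space, then $\|Th\|_*\le CA\sqrt{\log2n}$.*

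*Proof.* By convexity, $\|Ts\|_*\le A\|s\|_\infty$ for all $s\in\mathbb R^n$. Let $s_i=\langle\omega,h_i\rangle$, with $\omega$ standard Gaussian on the span of the $h_i$. Then $\|(Th)(v)\|=\sqrt{\pi/2}\,\mathbb E|(Ts)(v)|$. Hence $\|Th\|_*\le\sqrt{\pi/2}\,A\,\mathbb E\|s\|_\infty\le CA\sqrt{\log 2n}$. ∎

## C Proofs of main technical tools

### C.1 Proof of Proposition 4.1

By equitability, for each sign vector $s$, the vector $P(s\circ\iota)-(\bar Ps)\circ\iota$ is bounded by $\eta$ outside $2r$ coordinates and by $C$ everywhere. Since $\eta^{1-d/2}\ge1$, its $*$-norm is at most $C$. Lemma B.3 gives

$$\|P(\bar h\circ\iota)-(\bar P\bar h)\circ\iota\|_*\le\Lambda^C.$$

It remains to bound $P(h^\xi-\bar h\circ\iota)$.

Partition $\Omega$ into dyadic cubes of side $2\Lambda2^{-j}$, for $0\le j\le j_0$, where the last side lies in $(\eta/2,\eta]$. At level $j$ this divides $[r]\times\Omega$ into $n_j=r2^{jd}$ cells. For $s\in\mathbb R^{n_j}$, let $z_w$ be the value of $s$ on the cell containing $(\iota(w),\xi_w^\circ)$, and put $T_js=P(z-\mathbb Ez)$.

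Fix a sign vector $s$. The $z_w$ are independent and lie in $[-1,1]$. Let $F(z)$ be the Euclidean distance from $P(z-\mathbb Ez)$ to the $\ell^\infty$-ball of radius $\Lambda D^{-1/2}$. It is convex and $1$-Lipschitz. By Hoeffding's inequality it has median zero.

Talagrand's inequality [21, Theorem 6.6] states that a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ with probability at most $4e^{-t^2/16}$. Take $t=\Lambda\sqrt{n_j}$ and a union bound over $s$ and $j$. Since $\eta\ge D^{-1/2}$, w.o.p.

$$\|T_js\|_*\le\Lambda\max\{1,\,2^{jd/2}\eta^{d/2-1}\}\qquad\text{for all }j\le j_0,\ s\in\{\pm1\}^{n_j}.$$

Write $h$ as the telescoping sum of its piecewise constant approximations, plus a remainder bounded by $C\eta$. The increment at level $j$ is bounded by $\Lambda^22^{-j}$. By Lemma B.3 and $\log 2n_j\le C\Lambda$, its contribution is at most

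$$\Lambda^C\max\{1,(2^j\eta)^{d/2-1}\}\le\Lambda^C,$$

because $2^j\eta\le4\Lambda$. The remainder contributes at most $C$, and there are $O(\Lambda)$ levels. ∎

### C.2 Proof of Proposition 4.2

Put $\delta=a/a'$. Choose an even $m\le C\Lambda/\delta^2$ with $(1-\delta^2)^{m/2}\le k^{-6}$. Let $e_v=(Z(v)/\|Z(v)\|)^{\otimes m}$, or $e_v=0$ if $Z(v)=0$.

For $u\in U$ and $v\ne u$, the hypotheses give $\|Z(u)\|\ge a$ and $|\langle e_u,e_v\rangle|\le k^{-6}$. By Gershgorin's theorem, for any $T\subset U$, the map

$$e\longmapsto\Big(\frac a{2\|Z(u)\|}\langle e_u,e\rangle\Big)_{u\in T}$$

is a contraction. Lemma B.1(iii) therefore gives $c\,a\,m^{-5/4}E\in\mathcal S_2$, where

$$E(v)_u=\frac{\|Z(v)\|}{\|Z(u)\|}\langle e_u,e_v\rangle=\mathbf 1_{\{u=v\}}+O(k^{-4}).$$

Here we used $\|Z(v)\|\le C\Lambda$ and $a\ge1/k$.

By (2.1), $\|(B_{L-3}E)(v)\|\le CD^{-1/2}$. Hence

$$\|(\Delta^{L-3}E)(v)\|=\mathbf 1_T(v)+O(D^{-1/2})\qquad(v\in V).$$

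Apply Lemma B.1(ii). The error $O(D^{-1/2})$ is less than $1/(2\Lambda)$, which leaves room to pass from a limit of networks to a network. ∎

### C.3 Proof of Proposition 4.3

Only the first two feature coordinates are used, so we may take $d=2$. Let $\phi^1=\phi$ be the map of Lemma B.2, and let $\phi^2$ be its rotation by $\pi/2$. Their sectors are disjoint. Lemmas B.2(ii) and B.1(i) give $\Lambda^{-C}\phi^i(y)\in\mathcal S_1$.

The two maps are treated identically. Write

$$Z(v)=\phi(y_v)-S_v-R_v,\qquad S_v=\sum_wP_{vw}\phi(\tilde y_w),\qquad R_v=\sum_wP_{vw}\big(\phi(y_w)-\phi(\tilde y_w)\big).$$

**Step 1: the remainder is negligible.** We show that w.o.p.

$$\max_v\|R_v\|\le\Lambda^CD^{-3/4}.\tag{C.1}$$

Expand $\phi(y_w)=\phi(\tilde y_w)-\nabla\phi(\tilde y_w)g_w+r_w$. If $\|\tilde y_w\|\ge D^{-1/4}$, then (2.2) and Lemma B.2(i) give $\|r_w\|\le CK\Lambda^2D^{-3/4}$. Otherwise $\|r_w\|\le2K\Lambda D^{-1/2}$.

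The second case has probability at most $CD^{-1/2}$, independently over $w$. By Hoeffding's inequality, such $w$ have total weight at most $C\Lambda D^{-1/2}$ in each row of $P$, w.o.p. So the $r_w$ contribute at most $\Lambda^CD^{-3/4}$.

In the linear term, the means $\mathbb E\nabla\phi(\tilde y_w)$ contribute at most $C\Lambda D^{-1/2}/k$. Each coordinate of the rest is a sum of two forms

$$\sum_{w\ne i}P_{vw}P_{wi}\,X_w\,\xi_{i,\alpha}\qquad(\alpha=1,2),$$

where $X_w$ is a centred function of $\xi_w$ bounded by $2K$. The coefficient matrix has Frobenius norm at most $1/D$.

By the decoupling inequality [22, Theorem 3.1.1], the $L^b$-norm of such an off-diagonal sum is at most an absolute constant times that of the sum in which the $\xi_{i,\alpha}$ are replaced by independent copies. Applying the sub-Gaussian moment bound to each family in turn bounds the latter by $CbK/D$. Markov's inequality with $b=\Lambda^2$ completes the proof of (C.1).

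**Step 2: the sums are small.** Each coordinate of $S_v$ is a $KD^{-1/2}$-Lipschitz function of $\xi$ with mean $O(1/k)$. By Gaussian concentration, w.o.p.

$$\max_v\|S_v\|\le\Lambda^CD^{-1/2}.\tag{C.2}$$

With (C.1), this proves the first inequality of the proposition.

**Step 3: the sums are not parallel.** Fix an index $j_0$, and let a prime denote deletion of that coordinate. Let $u\ne v$ not be twins. After exchanging them if necessary, $I=\Gamma(u)\setminus\Gamma(v)$ has at least $D/4$ elements.

Condition on $\tilde y_w$ for $w\notin I$. For $w\in I$, condition only on which sector, if any, contains $\tilde y_w$. Then $S_v$ is determined. The coordinates of $S_u$ are conditionally independent, because $\phi_j$ vanishes outside $\Sigma_j$.

With overwhelming probability, every sector receives at least $cD/J$ elements of $I$. Each coordinate of $S_u$ is then a constant plus a sum of independent terms. By Lemma B.2(iii), this sum has variance at least $c/(DJ)$ and Lyapunov ratio at most $CK(J/D)^{1/2}=o(1)$. By the Berry–Esseen theorem, there is $s=c(DJ)^{-1/2}$ such that each coordinate lies in any given interval of length $4s$ with probability at most $1/2$.

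Suppose $S_v'\ne0$, and let $j_1$ index its largest coordinate in absolute value. If $\|S_u'-\lambda S_v'\|\le s$ for some $\lambda$, then

$$\Big|S_{u,j}-\frac{S_{v,j}}{S_{v,j_1}}S_{u,j_1}\Big|\le2s\qquad(j\ne j_0,j_1).$$

Conditioning also on $S_{u,j_1}$ shows that this has probability at most $2^{2-J}$. The same interval estimate, applied to $S_v$ with $I=\Gamma(v)$, shows that $\|S_v'\|\ge s$ w.o.p.

Thus, w.o.p., for all real $\alpha,\beta$,

$$\|\alpha S_u'+\beta S_v'\|\ge\max\big\{|\alpha|s,\ |\beta|s-|\alpha|\,\|S_u\|\big\}\ge\Lambda^{-C}D^{-1/2}\max\{|\alpha|,|\beta|\},\tag{C.3}$$

where the last step uses (C.2). The final bound is symmetric in $u$ and $v$. By a union bound, it holds for all non-twin pairs and all $j_0$ simultaneously.

**Step 4: conclusion.** Let $\phi(y_u)=0$, and let $v\ne u$ not be a twin of $u$. The vector $\phi(y_v)$ has at most one nonzero coordinate. Delete that coordinate. For every $\lambda\in\mathbb R$, (C.1) and (C.3) give

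$$\|Z(u)-\lambda Z(v)\|\ge\big(\Lambda^{-C}D^{-1/2}-2\Lambda^CD^{-3/4}\big)\max\{1,|\lambda|\}.$$

Since $D\ge\Lambda^{C_0}$, this proves the second inequality. ∎

### C.4 Proof of Proposition 4.4

Apply the uniform law of large numbers to independent $N(0,I/2)$ vectors. It provides a sequence $\omega_1,\omega_2,\dots$ and a number $n_0=n_0(k,d)\ge2$ such that, for all $n\ge n_0$,

$$\frac1n\sum_{i\le n}\omega_i\omega_i^\top\preceq I,\qquad\sup_{\|s\|\le2k^2}\Big|\frac1n\sum_{i\le n}\cos\langle\omega_i,s\rangle-e^{-\|s\|^2/4}\Big|\le k^{-2}.$$

Put $\tau=1/(2k\sqrt{n_0})$ and $n=\lfloor\varepsilon^2/4\tau^2\rfloor\ge n_0$, and define

$$\Psi(z)=\sqrt{2/n}\,\big(\sin(\langle\omega_i,z\rangle/\varepsilon)\big)_{i\le n}.$$

The product formula for sines gives (i).

For (ii), use the $2n$ first-layer rows $\pm(\tau/\varepsilon)\omega_i^\top$. They form a matrix $W$ with $W^\top W\preceq I/2$. Since $\sigma_\tau(t)-\sigma_\tau(-t)=\tau\sin(t/\tau)$, subtracting paired neurons and dividing by $\sqrt2$ yields $\frac{\tau\sqrt n}2\Psi(y)$. Here $\tau\sqrt n/2\ge\varepsilon/5$.

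Stack $W$ with $1/\sqrt2$ times the first-layer weights of a ReLU network, replicating the latter neurons as in Lemma B.1. The stacked matrix is a contraction, which proves (ii).

For (iii), apply Hoeffding's inequality and (2.1) to the first coordinates of the independent vectors $\tilde y_w$, on a grid of mesh $1/\Lambda$. Together with (2.2), this shows that w.o.p.

$$\sum_{w:\,y_w\in Q}|(B_j)_{vw}|\le C/\Lambda$$

for all $v$, all $j\le L$ and all balls $Q$ of radius $1/\Lambda$.

By (i), the inner product $\langle\Psi(y_w),\Psi(y_{w'})\rangle$ is at most $2$ in absolute value. It is $O(k^{-2})$ unless $y_{w'}$ lies within $\Lambda\varepsilon\le1/\Lambda$ of $y_w$ or of $-y_w$. Expanding the square gives $\|(B_j\Psi(y))(v)\|^2\le C/\Lambda$. ∎
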